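# Estimating Conditional Spurious Variation: A Phase Transition in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional spurious variation (CSV) of Yi et al. controls how much the risk of a model can change under correlation shift. It is the average, over $N$ classes, of the range of $K$ group mean losses, and Yi et al. estimate it by plugging in sample means. We determine how far this can be improved when each group has $s$ observations. Fix any $\eta>0$. If $\log N\le K^{1/2-\eta}$, no estimator beats the plug-in error $\sqrt{\log K/s}$ by more than a constant factor. If $\log N\ge K^{1/2+\eta}$, the minimax error is of order $K^{1/4}/\sqrt{s\log N}+(\log K)/s$. Both rates, capped at one, are sharp up to constants depending only on $\eta$. They also hold for estimating the worst-case risk under correlation shift. The optimal estimator comes from a polynomial used in quantum search, and the matching lower bound from analytic continuation across a sequence of scales.

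## 1 Introduction

A classifier that relies on a spurious attribute can fail when the correlation between that attribute and the label changes. Yi et al. (2023) measure this exposure by CSV. Within each class, they take the gap between the largest and smallest mean loss over the values of the attribute, and they average these gaps over classes. Their Theorem 4 bounds CSV by its plug-in estimate plus a term of order $n^{-1/2}$. The dependence on the numbers of classes and attribute values is left in the constant.

We ask for the best possible dependence. Suppose there are $N$ classes, $K$ attribute values and $s$ observations per group, so that $n=NKs$. Two known effects compete. The maximum of $K$ sample means has a bias of order $\sqrt{\log K/s}$. On the other hand, averaging over many classes lets an estimator trade variance for bias, which gains a factor $\sqrt{\log N}$ when $K=2$ (Cai & Low, 2011).

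We show that the balance changes at $\log N=K^{1/2+o(1)}$. For every fixed $\eta>0$, the minimax error satisfies

$$
\varepsilon^*\asymp
\begin{cases}
\min\Big\{1,\sqrt{\dfrac{\log K}{s}}\Big\}, & \log N\le K^{1/2-\eta},\\[3mm]
\min\Big\{1,\dfrac{K^{1/4}}{\sqrt{s\log N}}+\dfrac{\log K}{s}\Big\}, & \log N\ge K^{1/2+\eta}.
\end{cases}
\tag{1}
$$

Thus the estimator of Yi et al. is rate-optimal until the number of classes is nearly exponential in $\sqrt K$. Beyond that point it can be improved, by an amount governed by the fourth root of $K$. An error of order $(\log K)/s$ remains however many classes there are. Section 3 treats the first regime and Section 4 the second.

## 2 Related Works and Preliminaries

### 2.1 Related Works

**Group Disparities.** Yi et al. (2023) introduce CSV and give no lower bound for estimating it. Lum et al. (2022) point out that plug-in measures of disparity across groups are biased upwards, and correct the between-group variance. The range is harder to correct because it is not a polynomial in the group means.

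**Non-smooth Functionals.** Polynomial approximation and moment matching give the rates for $\ell_1$-type functionals (Lepski et al., 1999; Cai & Low, 2011; Jiao et al., 2018). The rates $1/s$ and $1/\sqrt{s\log N}$ also appear in learning a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). For bounded $K$, (1) is what these methods give, and we claim no novelty there. Our contribution is the dependence on $K$, which to our knowledge was unknown. We use a simple form of the duality between estimators and pairs of priors developed by Polyanskiy & Wu (2019).

**Population Recovery and Quantum Search.** The closest high-dimensional result concerns noisy population recovery. Estimating the fraction of all-zero strings from noisy $K$-bit strings, to constant accuracy, takes $\exp(\Theta(K^{1/3}))$ strings (Polyanskiy et al., 2017; De et al., 2020). This corresponds to estimating an average maximum when every mean takes one of two known values. We show that arbitrary means move the exponent from $1/3$ to $1/2$. Like those papers, we use complex analysis.

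Our use of Markov's inequality follows the $\sqrt K$ degree lower bound for OR (Nisan & Szegedy, 1994). Our estimator uses the interleaving of amplitude amplification and error reduction due to Høyer et al. (2003). The estimator itself is classical.

### 2.2 Problem Setup

Fix a model $f$ and a loss with values in $[0,1]$. The label $Y$ is uniform on $[N]$ and the attribute $Z$ lies in $[K]$, where $N,K\ge2$. These are $K_y$ and $K_z$ in Yi et al. Let $p_{kz}$ be the mean loss given $Y=k$ and $Z=z$, and put

$$
\mathrm{CSV}=\frac1N\sum_{k=1}^N\Big(\max_zp_{kz}-\min_zp_{kz}\Big),\qquad
\mathrm{WR}=\frac1N\sum_{k=1}^N\max_zp_{kz}.
$$

A correlation shift changes the law of $Z$ given $Y$, while keeping the laws of $Y$ and of $X$ given $(Y,Z)$. Hence WR is exactly the worst-case risk under correlation shift. We observe $s\ge1$ independent examples from each group $(k,z)$.

**Definition 1 (Minimax error).** Let the target be CSV or WR. An accuracy $\varepsilon$ is *achievable* if some randomized estimator is within $\varepsilon$ of the target with probability at least $3/4$ on every instance. The infimum of achievable accuracies is $\varepsilon^*=\varepsilon^*(N,K,s)$.

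Every result below holds for both targets. Throughout, $\eta\in(0,1/4]$ is fixed, and the positive constants $c,C$ depend only on $\eta$. The rates are unchanged if group sizes vary within constant factors of $s$, since observations can be discarded.

## 3 Estimating CSV with Few Classes

The plug-in estimator replaces each $p_{kz}$ by a sample mean. By Hoeffding's inequality, its expected absolute error is at most $C\min\{1,\sqrt{\log K/s}\}$. When all losses are fair coins, its bias has this order for every $N$. The following theorem, proved in Appendix B, shows that other estimators do no better in the first regime.

**Theorem 1.** *If $\log N\le K^{1/2-\eta}$, then*
$$\varepsilon^*\ge c\min\Big\{1,\sqrt{\log K/s}\Big\}.$$

In terms of the total sample size, the error is $\sqrt{NK\log K/n}$, including the logarithm.

**Remark 1.** The guarantee of Yi et al. is one-sided, and our lower bounds limit how tight such a guarantee can be. Suppose a statistic $U$ satisfies $\Pr(U\ge\mathrm{CSV})\ge7/8$ on every instance. For each $\varepsilon<\varepsilon^*$, some instance has $\Pr(U>\mathrm{CSV}+\varepsilon)>1/8$, as otherwise $\varepsilon$ would be achievable. Since this holds for one fixed model, it also limits guarantees that are uniform over a class containing it.

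## 4 Estimating CSV with Many Classes

We first give a lower bound valid for every $N$. We then construct an estimator that attains it in the second regime.

### 4.1 The Fourth Root Is Unavoidable

**Theorem 2.** *Let $L=\max\{\log N,K^{1/2+\eta}\}$. For all $N,K,s$,*
$$\varepsilon^*\ge c\min\Big\{1,\frac{K^{1/4}}{\sqrt{sL}}+\frac{\log K}{s}\Big\}.$$

The proof is in Appendix C.1. It draws the means of a class independently from a prior supported below a threshold, and moves mass of order $1/K$ above that threshold. This changes the maximum.

To hide the change, the perturbation should have no low frequencies. It must also be nonnegative above the threshold, and these two requirements conflict. We therefore use a perturbation whose low-frequency part is self-similar. It can then be cancelled by a much smaller copy of itself at a coarser scale. Repeating this step costs only a convergent series, so no logarithm is lost.

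### 4.2 Amplitude Amplification Attains the Bound

A monotone polynomial of degree $d$ in one mean, with values in $[0,1]$, has an unbiased estimator of size $e^{O(d^2/s)}$. We approximate the maximum of $K$ means to accuracy $O(1/m)$ by a sum of products of such polynomials. In each product, the squared degrees add up to $O(\sqrt K\,m^2)$. Averaging over classes absorbs the variance when $\sqrt K\,m^2/s\lesssim\log N$, which explains the fourth root.

Lemma 7 in Appendix C.2 constructs polynomials $A_{m,\tau}(p)$ that approximate $\mathbf 1\{\max_zp_z\le\tau\}$ at resolution $1/m$. Algorithm 1 integrates them over thresholds.

---

**Algorithm 1** Estimating WR with many classes.

**Input:** $L=\log N$; the largest power of two $m\le c\min\{\sqrt{sL}/K^{1/4},\,s/\log K\}$; $w=\min\{1,2\sqrt{L/s}\}$; and $j_*=\max\{0,\lceil\log_8(wm)\rceil\}$.

1. Replace each observed loss by an independent bit with that mean.
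2. For each class $k$:
   - Let $\tilde M$ be the largest group average of the first $\lceil s/2\rceil$ bits. Set $[\tau_-,\tau_+]=[\tilde M-w,\tilde M+w]\cap[0,1]$.
   - From the remaining bits, form the unbiased estimator $\hat G_\tau$ given by Lemma 6 for
   $$G_\tau=\prod_{j=0}^{j_*}A_{m/2^j,\ \tau+4^j/m}.$$
   - Set $\hat M_k=\tau_+-\int_{\tau_-}^{\tau_+}\hat G_\tau\,d\tau$.
3. Return $N^{-1}\sum_k\hat M_k$.

---

Applying the algorithm also to one minus the loss estimates the average minimum, and hence CSV.

**Theorem 3.** *If $\log N\ge K^{1/2+\eta}$, there is an estimator whose expected absolute error on every instance is at most*
$$C\min\Big\{1,\frac{K^{1/4}}{\sqrt{s\log N}}+\frac{\log K}{s}\Big\}.$$

The theorem is proved in Appendix C.2. Theorems 1–3 and the plug-in bound give (1).

## 5 Conclusion

We have determined the minimax error for CSV and for the worst-case risk on both sides of the transition at $\log N=K^{1/2+o(1)}$. Below it, the plug-in estimator is optimal up to a constant. Above it, a polynomial estimator is optimal. That estimator evaluates a fixed model and needs very many classes, so we do not propose it as a training objective.

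We have not resolved the transition itself up to constants. For $K^{1/2-\eta}<\log N<K^{1/2+\eta}$, our bounds place $\sqrt s\,\varepsilon^*$ between $cK^{-\eta/2}$ and $C\sqrt{\log K}$.

## References

- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 2020.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 2008.
- P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
- J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
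- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- K. Lum, Y. Zhang, and A. Bower. De-biasing "bias" measurement. *FAccT*, 2022.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- M. Yi, R. Wang, J. Sun, Z. Li, and Z.-M. Ma. Breaking correlation shift via conditional invariant regularizer. *ICLR*, 2023. arXiv:2207.06687.

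## A Tools for the Lower Bounds

In the hard instances, each class has one input with loss zero and one with loss one. The data of a class then reduce to its vector of counts in $\{0,\dots,s\}^K$. Let $\varepsilon$ be any achievable accuracy.

We use three classical facts (see DeVore & Lorentz, 1993, for the approximation theory).

- **(Taylor)** If $F$ is analytic and $|F|\le G$ on $|z|\le R$, where $R\ge2$, then its Taylor polynomial of degree $D$ is within $GR^{-D}$ of $F$ on $|z|\le1$.
- **(Markov)** A polynomial of degree $D$ bounded by $G$ on $[0,\theta]$ has derivative bounded by $2D^2G/\theta$ there.
- **(Bernstein–Walsh)** The same polynomial, with complex coefficients allowed, is bounded by $G\exp(2D\sqrt{|t|/\theta})$ at every $t\in\mathbb C$.

The last form follows from the usual ellipse bound and $\operatorname{arccosh}(1+2u)\le2\sqrt u$.

Let $\phi(p)$ be the range or the maximum of $p\in[0,1]^K$, according to the target, minus any fixed constant. For a prior $\Pi$ on $[0,1]^K$, let $Q_\Pi$ be the law of the counts of one class.

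**Lemma 1.** *Consider a family of priors with $\mathbb E_\Pi\phi^2\le V^2$, and put $\rho=\varepsilon+4V/\sqrt N$. There is a real function $g$ of the counts such that $\|g\|_\infty\le9N\rho$ and $|\langle Q_\Pi,g\rangle-\mathbb E_\Pi\phi|\le\rho$ for every prior in the family.*

*Proof.* We may close the family under finite mixtures. Take two members, with count laws $Q_0,Q_1$ and means $y_0,y_1$ of $\phi$. Draw all classes independently from member $i$. By Chebyshev's inequality, the estimator, less the fixed constant, is within $\rho$ of $y_i$ with probability at least $11/16$.

If $\|Q_1-Q_0\|_1\le1/(2N)$, the two laws of the full data have total variation distance at most $1/4$. The two intervals must then intersect, so $|y_1-y_0|\le2\rho$. In general, shrinking one prior towards the other gives
$$|y_1-y_0|\le2\rho\,(1+2N\|Q_1-Q_0\|_1).$$

Now let $(v,y)=\lambda(Q_1,y_1)-(1-\lambda)(Q_0,y_0)$ with $\lambda\in[0,1]$. Summing the entries of $v$ gives $|2\lambda-1|\le\|v\|_1$, and hence $\|Q_1-Q_0\|_1\le4\|v\|_1$. Therefore
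$$y\le\tfrac12|y_1-y_0|+V\|v\|_1\le\rho+9N\rho\|v\|_1.$$
These pairs $(v,y)$ form a symmetric convex set. By the minimax theorem, one $g$ with $\|g\|_\infty\le9N\rho$ satisfies $y-\langle v,g\rangle\le\rho$ on the whole set. ∎

The next lemma is the standard one-dimensional argument.

**Lemma 2.** *For all $N,K,s$, we have $\varepsilon\ge c\,(1/\sqrt{s\log N}+1/s)$.*

*Proof.* Use the mean vectors $(\frac12+x,\frac12,\dots,\frac12)$, for which we can take $\phi=|x|$ or $\phi=(x+|x|)/2$. If $N$ is bounded, compare $x=0$ with $x=c/\sqrt{sN}$ in all classes. Pinsker's inequality gives $\varepsilon\ge c/\sqrt s$.

Otherwise, apply Lemma 1 to the point masses with $|x|\le b=\frac12\min\{1,\sqrt{\log N/s}\}$, taking $V=b$. The mean of $g$ is a polynomial $F(x)$ of degree at most $s$. For complex $|x|\le2b$,
$$|F(x)|\le9N\rho\,(1+4|x|^2)^{s/2}\le9N^3\rho.$$
Taylor truncation therefore yields a polynomial of degree $D\le\min\{s,C\log N\}$ within $4\rho$ of $|x|$ on $[-b,b]$. By Bernstein's theorem, such an approximation has error at least $cb/D$. For large $N$, the term $4b/\sqrt N$ in $\rho$ is negligible compared with $b/D$. ∎

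Lemma 2 proves Theorems 1 and 2 for bounded $K$; in Theorem 1, $N$ is then bounded too. For the rest of the lower bounds, $K$ is sufficiently large. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in $N$ and $s$.

A probability measure $\mu$ on $\mathbb R$ defines a prior as follows. One mean is zero. The others are $(1+\sin x_i)/2$, with $x_1,\dots,x_{K-1}$ drawn independently from $\mu$. The range then equals the maximum, and we take
$$\phi=\tfrac12\max_i\sin x_i.$$
For a finite complex measure $\mu$, write $\hat\mu(\omega)=\int e^{-i\omega x}d\mu(x)$ and
$$\mathsf B\mu=\int\mathrm{Bin}\Big(s,\frac{1+\sin x}2\Big)d\mu(x)\in\mathbb C^{s+1}.$$
Given $g$ from Lemma 1, define $F(\mu)=\langle(\mathsf B\mu)^{\otimes(K-1)},g\rangle$, with the first count fixed at zero. Then

$$|F(\mu)|\le9N\rho\,\|\mathsf B\mu\|_1^{K-1}.\tag{2}$$

**Lemma 3.** *Let $\nu$ be a finite real measure.*

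*(a) If $\nu$ annihilates polynomials of degree below $r$, then $\|\mathsf B\nu\|_1\le(es/r)^{r/2}\int|x|^rd|\nu|$.*

*(b) If $\hat\nu=0$ on $[-\omega,\omega]$, then $\|\mathsf B\nu\|_1\le3e^{-\omega^2/(15s)}\|\nu\|_1$. If also $\omega\ge s$, then $\mathsf B\nu=0$.*

*Proof.* It suffices to bound $|\int h\,d\nu|$, where $h(x)$ is the binomial mean of a real function bounded by one. This $h$ is a trigonometric polynomial of degree at most $s$, which gives the last claim.

Since $|1+\sin z|+|1-\sin z|=2\cosh(\operatorname{Im}z)$, we have $|h(z)|\le e^{s(\operatorname{Im}z)^2/2}$. Cauchy's estimate at radius $\sqrt{r/s}$ gives $\|h^{(r)}\|_\infty\le r!\,(es/r)^{r/2}$. Taylor's theorem now proves (a).

By the Jackson–Favard inequality, $h$ is within $\frac\pi2\omega^{-r}\|h^{(r)}\|_\infty$ of a trigonometric polynomial of degree at most $\omega$. For $r=\lfloor\omega^2/(e^2s)\rfloor$, this error is at most $\frac\pi2e^{-r/2}$. This proves (b), the case $r=0$ being trivial. ∎

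**Lemma 4.** *Let $r=\lceil20\log K\rceil$, $\alpha=(\eta/100)^2$ and $b>0$. There are probability measures $\mu_0$ on $[-b,0]$ and $\mu_1$ on $[-b,0]\cup\{\alpha b\}$ that have equal moments of all orders below $r$ and satisfy $\mu_1(\{\alpha b\})\ge K^{-\eta/2}$.*

*Proof.* Let $T_j$ denote the Chebyshev polynomials. Let $\ell_j$ be the Lagrange basis at the $r$ Chebyshev extrema $x_j$ of $[-b,0]$. The measure $\delta_{\alpha b}-\sum_j\ell_j(\alpha b)\delta_{x_j}$ annihilates polynomials of degree below $r$. The signs of $\ell_j(\alpha b)$ alternate, so
$$\sum_j|\ell_j(\alpha b)|=T_{r-1}(1+2\alpha)\le e^{2r\sqrt\alpha}\le K^{\eta/2}.$$
Normalize its negative and positive parts. ∎

## B Proofs in Section 3

*Proof of Theorem 1.* Apply Lemma 4 with $b=\min\{1,\sqrt{\log K/s}\}$. Lemma 3(a) gives
$$\|\mathsf B(\mu_1-\mu_0)\|_1\le2(e/20)^{r/2}\le K^{-4}.$$

Suppose first that $N\le K^2$. The laws of the full data under $\mu_0$ and $\mu_1$ are at distance $o(1)$. Under $\mu_0$, every class has $\phi\le0$. Under $\mu_1$, with probability $1-o(1)$, every class has $\phi=\frac12\sin(\alpha b)$. Hence $\varepsilon\ge cb$.

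Now let $N>K^2$. Apply Lemma 1 to $\mu_t=(1-t)\mu_0+t\mu_1$ for $t\in[0,1]$, with $V=b$. By (2), $|F(\mu_t)|\le18N\rho$ for complex $|t|\le2$. Its Taylor polynomial $H$ of degree $D=\lceil\log_2(18N)\rceil$ is therefore within $2\rho$ of $\mathbb E_{\mu_t}\phi$ on $[0,1]$.

We have $\mathbb E_{\mu_0}\phi\le0$. At $t_1=K^{\eta-1}$, some $x_i$ equals $\alpha b$ with probability $1-o(1)$, so $\mathbb E_{\mu_{t_1}}\phi\ge\alpha b/4$. If $\rho\le\alpha b/32$, then $|H|\le b$ on $[0,1]$, and Markov's inequality gives
$$\alpha b/8\le H(t_1)-H(0)\le2D^2bK^{\eta-1}\le CbK^{-\eta}.$$
This is false for large $K$. Thus $\rho>\alpha b/32$, and $\varepsilon\ge\rho-4b/K\ge cb$. ∎

## C Proofs in Section 4

### C.1 Proofs in Section 4.1

Fix a smooth, real, even function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. We first construct the self-similar perturbation.

**Lemma 5.** *For each non-integer $q>2$, there is a real function $\nu$ such that*

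- *$|\nu(x)|\le C_q(1+|x|)^{-q-1}$ on $\mathbb R$;*
- *$\nu>0$ on $[0,\infty)$;*
- *$\hat\nu(\omega)$ is a constant multiple of $(i\omega)^q$ on $[-1,1]$.*

*Proof.* The series for the generalized exponential integral reads
$$\int_1^\infty x^{-q-1}e^{-i\omega x}dx=\Gamma(-q)(i\omega)^q+\sum_{j\ge0}\frac{(-i\omega)^j}{j!\,(q-j)}.$$
Let $\nu^\circ$ equal $\min\{1,x^{-q-1}\}$ on $[0,\infty)$, a real polynomial on $[-1,0)$, and zero elsewhere. Its Fourier transform is $\Gamma(-q)(i\omega)^q+E(\omega)$ with $E$ entire. Prescribe the first $\lceil q\rceil$ moments of the polynomial so that $E$ vanishes to order $\lceil q\rceil$ at zero.

For $T\ge1$, let $w_T$ be the inverse transform of $E(\omega)\chi(T\omega)$, which is real. The functions $T^{\lceil q\rceil}E(u/T)\chi(u)$ have a common compact support, and each of their derivatives is bounded uniformly in $T$. Hence
$$|w_T(x)|\le C_qT^{-\lceil q\rceil-1}(1+|x|/T)^{-q-1}\le C_qT^{q-\lceil q\rceil}(1+|x|)^{-q-1}.$$
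For large $T$, the function $\nu^\circ-w_T$ is positive on $[0,\infty)$. Its transform is $\Gamma(-q)(i\omega)^q$ for $|\omega|\le1/T$. Take $\nu(x)=(\nu^\circ-w_T)(Tx)$. ∎

*Proof of Theorem 2.* If $N\le K^2$, Theorem 1 gives a stronger bound. So let $N>K^2$. Step 1 proves the term $(\log K)/s$, and Steps 2–5 prove the other term.

**Step 1: two priors with identical data.** Apply Lemma 4 with $b=\min\{1,(\log K)/s\}$, and note that $b\ge1/s$. Let $w$ have transform $\chi(\omega/s)$, and put $\xi=(\mu_1-\mu_0)*w$. Taylor's theorem and Bernstein's inequality $\|w^{(r)}\|_1\le(2s)^r\|w\|_1$ give
$$\|\xi\|_1\le C(2sb)^r/r!\le K^{-4}.$$
Also $\int\xi=0$ and $\int x^2|\xi|\le Cb^2$. By Cauchy–Schwarz, $\int|x||\xi|\le CbK^{-2}$.

Normalize $\mu_0+\xi_+$ and $\mu_1+\xi_-$, which have equal mass, to probability measures $\mu_0'$ and $\mu_1'$. Their transforms agree on $[-s,s]$, so $\mathsf B\mu_0'=\mathsf B\mu_1'$.

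Under $\mu_0'$, we have $\mathbb E\phi\le K\int|x||\xi|=o(b)$. Under $\mu_1'$, some $x_i$ equals $\alpha b$ with probability $1-o(1)$, and always $\phi\ge-|x_1|$. Thus $\mathbb E\phi\ge\frac12\sin(\alpha b)-o(b)$. Lemma 1, with $V=C\sqrt K\,b$, gives $\rho\ge cb$. Since $V/\sqrt N=o(b)$, we obtain $\varepsilon\ge cb$.

**Step 2: priors at many scales.** Let $\beta=3+4/\eta$, and take $\nu$ from Lemma 5 with a non-integer $q\ge\beta+1+32/\eta$. Put
$$a=c_1\frac{K^{1/4}}{\sqrt{sL}},\qquad\kappa_l=2^{2^l},\qquad\theta_l=c_0\kappa_l^{-\beta-1}\quad(l\ge0).$$
The constant $c_1\le1$ is chosen last, and the constants $C$ below do not depend on it. Note that $sa^2\le K^{-\eta}$. Let $J$ be the largest index with $\kappa_J\le K^{\eta/4}$, so that $\kappa_J>K^{\eta/8}$.

Let $\mu_*$ have density $\frac\beta a(1+|x|/a)^{-\beta-1}$ on $(-\infty,0)$. Let $\nu_l$ have density $(a\kappa_l)^{-1}\nu(x/(a\kappa_l))$, which is bounded in modulus by $C\kappa_l^\beta a^{-1}(1+|x|/a)^{-\beta-1}$. Each $\nu_l$ has total mass zero and is positive on $[0,\infty)$.

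Fix $c_0\le1/5$ small enough. Then every measure

$$\mu_*+\sum_{l=0}^Jt_l\nu_l,\qquad0\le t_l\le\theta_l,\tag{3}$$

is a probability measure. It dominates $\mu_*/2$ and has density at most $Ca^{-1}(1+|x|/a)^{-\beta-1}$.

Apply Lemma 1 to the family (3), with $V=C\sqrt K\,a$. As $V/\sqrt N=o(a)$, it suffices to show $\rho\ge ca$. We may assume $\rho\le a$. Then $|F|\le C\sqrt K\,a$ on the family.

**Step 3: directions of low degree.** The measure $\nu_l$ annihilates polynomials of degree below $\lfloor q\rfloor$. Lemma 3(a) gives, for $l\le J$,
$$\|\mathsf B\nu_l\|_1\le C(a\kappa_l\sqrt s)^{\lfloor q\rfloor}\le CK^{-8}.$$
For $l<J$, set
$$\psi_l=\nu_l-\kappa_l^{-q}\nu_{l+1},\qquad\Lambda_l=\frac1{30sa^2\kappa_{l+1}^2}\ge\frac{K^{\eta/2}}{30}.$$
Since $\kappa_{l+1}=\kappa_l^2$, the homogeneity of $\hat\nu$ gives $\hat\psi_l(\omega)=0$ for $|\omega|\le1/(a\kappa_{l+1})$. By Lemma 3(b), $\|\mathsf B\psi_l\|_1\le Ce^{-2\Lambda_l}$.

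Let $\mu$ have the form (3), but with complex coefficients of modulus at most one. By (2),
$$|F(\mu+z\psi_l)|/a\le18N\qquad\text{for }|z|\le e^{\Lambda_l}.$$
On $|z|\le1$, this function of $z$ is therefore within $1$ of its Taylor polynomial of degree

$$D_l=\lceil\log(18N)/\Lambda_l\rceil\le1+60c_1^2\sqrt K\,\kappa_l^4.\tag{4}$$

**Step 4: continuation from coarse to fine scales.** Put $\delta_0=4\theta_0$ and $\delta_{l+1}=5\theta_l\kappa_l^{-q}$. The choice of $q$ gives

$$\sqrt{\delta_l/\theta_l}\le3\kappa_l^{-8/\eta}\qquad(l\ge1).\tag{5}$$

Let $\Omega_l$ be the larger of $1$ and the supremum of $|F(\mu)|/a$ over
$$\mu=\mu_*+\sum_{j<l}t_j\nu_j+t\nu_l,\qquad t_j\in[0,\theta_j],\quad t\in\mathbb C,\ |t|\le\delta_l.$$
At level $J$, $F$ is a polynomial in $t$ of degree below $K$, and (5) is at most $3/K$. Step 2 and Bernstein–Walsh give $\Omega_J\le C\sqrt K$.

Now fix $l<J$ and such a measure $\mu$. For $u\in[0,\theta_l]$,
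$$\mu+(u-t)\psi_l=\mu_*+\sum_{j<l}t_j\nu_j+u\nu_l+(t-u)\kappa_l^{-q}\nu_{l+1}.$$
Since $|t-u|\le5\theta_l\le1$, this is one of the measures defining $\Omega_{l+1}$. Let $H_l$ be the Taylor polynomial from Step 3. Then $u\mapsto H_l(u-t)$ is bounded by $2\Omega_{l+1}$ on $[0,\theta_l]$, and its value at $u=t$ is $F(\mu)/a$. Bernstein–Walsh gives
$$\Omega_l\le2\Omega_{l+1}\exp\big(2D_l\sqrt{\delta_l/\theta_l}\big).$$
By (5), the series $\sum_l\kappa_l^4\sqrt{\delta_l/\theta_l}$ converges. With (4), we obtain

$$\log\Omega_0\le C\big(c_1^2\sqrt K+\log K\big).\tag{6}$$

**Step 5: a change that low degree cannot follow.** Let $y(t)=a^{-1}\mathbb E_{\mu_*+t\nu_0}\phi$. By (6) and Taylor truncation on $|t|\le4\theta_0$, for large $K$ there is a polynomial $H$ of degree at most $D=\lceil Cc_1^2\sqrt K\rceil$ with

$$|H(t)-y(t)|\le\rho/a+1/K\qquad(0\le t\le\theta_0).\tag{7}$$

To estimate $y$, use
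$$-\min_i|x_i|\le2\phi\le\Big(\sum_i(x_i)_+^2\Big)^{1/2}+\mathbf 1\{\min_ix_i<-\pi\}.$$
The density bounds of Step 2 give $\mathbb E\min_i|x_i|=o(a)$. They also bound the mean of the indicator by $CKa^\beta=o(a)$, since $a\le K^{-\eta/2}$. Moreover, $\mathbb E(x_i)_+^2\le Cta^2$. Hence
$$|y(t)|\le C(1+\sqrt{Kt}),\qquad y(0)=o(1).$$
At $t=1/K$, some $x_i$ lies in $[a,2a]$ with probability bounded away from zero. Thus $y(1/K)-y(0)\ge c_2$, where $c_2>0$ does not depend on $c_1$.

Put $u=\sqrt{t/\theta_0}$, $d=2D+1$ and $W(t)=T_d(u)/(du)$. This is a polynomial in $t$ of degree $D$. From $|T_d(u)|=|\sin(d\arcsin u)|$, we have $|W|\le\min\{1,1/(du)\}$ on $[0,\theta_0]$, and $|W|\ge2/\pi$ when $u\le1/d$.

The polynomial $(H-H(0))W$ vanishes at zero and is bounded by $C(1+\sqrt K/D)$ on $[0,\theta_0]$. For small $c_1$, we have $|W(1/K)|\ge2/\pi$. Markov's inequality then gives
$$|H(1/K)-H(0)|\le C\big(D^2/K+D/\sqrt K\big)\le Cc_1^2.$$
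Choose $c_1$ so that this is at most $c_2/2$. By (7), $\rho/a\ge c_2/4-1/K$, as required. ∎

### C.2 Proofs in Section 4.2

Say that a polynomial on $[0,1]^K$ has *type* $(B,R,d)$ if it can be written as $\sum_\gamma c_\gamma\prod_zh_{\gamma z}(p_z)$, where

- $\sum_\gamma|c_\gamma|\le e^B$;
- each $h_{\gamma z}:[0,1]\to[0,1]$ is a nondecreasing polynomial;
- each vector $(\deg h_{\gamma z})_z$ has Euclidean norm at most $R$ and entries at most $d$.

By the triangle inequality, types add when polynomials are multiplied.

**Lemma 6.** *Given $s$ independent Bernoulli observations of each $p_z$, a polynomial of type $(B,R,d)$ with $d\le s/2$ has an unbiased estimator bounded by $\exp(B+2R^2/s)$.*

*Proof.* By independence, it suffices to estimate one nondecreasing $h:[0,1]\to[0,1]$ of degree $d\le s/2$ with bound $e^{2d^2/s}$.

Given the count $S\sim\mathrm{Bin}(s,p)$, draw $\tilde p\sim\mathrm{Beta}(S+\frac12,s-S+\frac12)$. The transition $p\to\tilde p$ is reversible for the arcsine law. It maps $p^j$ to a polynomial of degree $j$ with leading coefficient
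$$\lambda_j=\frac{s!^2}{(s-j)!\,(s+j)!}.$$
Its eigenfunctions are therefore the orthogonal polynomials $T_j(1-2p)$, with eigenvalues $\lambda_j$, as in Diaconis et al. (2008). For $j\le s/2$,
$$1\le\lambda_j^{-1}=\prod_{i=1}^j\Big(1+\frac j{s-j+i}\Big)\le e^{2j^2/s}.$$

Write $h(p)=\sum_{j\le d}a_jT_j(1-2p)$. Since $h$ has variation at most one, integration by parts in the cosine coefficients gives $|a_j|\le1/j$ for $j\ge1$. The estimator $\sum_ja_j\lambda_j^{-1}T_j(1-2\tilde p)$ is unbiased. Its modulus is at most
$$h(\tilde p)+\sum_{j=1}^d\frac{e^{2j^2/s}-1}j\le e^{2d^2/s},$$
because the summands increase with $j$. ∎

**Lemma 7.** *Let $M=\max_zp_z$. For each integer $m\ge1$ and each $\tau\ge0$, there is a polynomial $A_{m,\tau}:[0,1]^K\to[0,1]$ of type $(C\sqrt K,\ CK^{1/4}m,\ Cm\log K)$ such that*
$$A_{m,\tau}\le\tfrac18\quad\text{if }M\ge\tau+\tfrac4m,\qquad1-A_{m,\tau}\le\frac C{m^3(\tau-M)^3}\quad\text{if }M<\tau.$$

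*Proof.* For $\tau>1$, take $A_{m,\tau}=1$. Now let $\tau\le1$.

*Error reduction.* Let $\zeta_r$ have density proportional to $\big(T_{2m+1}(u)/((2m+1)u)\big)^{2r}$ on $[-1,1]$. The ratio inside the power has modulus at least $1/2$ for $|u|\le1/(2m+1)$, and at most $1/((2m+1)|u|)$ everywhere. Integration gives $\Pr(\zeta_r>x)\le(mx)^{1-2r}$ for $x>0$.

The function $h_r(p)=\Pr(\zeta_r\le p-\tau)$ is a nondecreasing polynomial on $[0,1]$ of degree at most $5rm$. For $l\ge1$, let $g_l$ be the product of the $h_r$ over $r\in\{2,4,8,\dots\}$ with $r\le2l$. Then $g_1\ge g_2\ge\cdots$ and $\deg g_l\le20lm$. For $x\ge4/m$,

$$g_l(p)\le(mx)^{-2l-1}\ \text{ if }p\le\tau-x,\qquad g_l(p)\ge\tfrac12\ \text{ if }p\ge\tau+x.\tag{8}$$

*Amplification.* Let $J$ be the least integer with $9^{J-1}\ge K$, so that $3^J\le9\sqrt K$. Take independent uniform variables $U_z$ on $[0,1]$, and put
$$I_{zl}=\mathbf 1\{U_z<g_l(p_z)\},\qquad v_l=\frac1K\sum_zI_{zl}.$$
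Starting from $W_1=1$, define
$$u_l=v_lW_l,\qquad W_{l+1}=W_l(3-4u_l)^2,\qquad\Psi=\prod_{l=1}^J(1-u_l).$$
The map $u\mapsto u(3-4u)^2$ sends $\sin^2\vartheta$ to $\sin^23\vartheta$. Since $v_{l+1}\le v_l$, induction gives $u_l\in[0,1]$ and $W_l\le9^{l-1}$. In particular, $\Psi\in[0,1]$.

If $x=\tau-M\ge4/m$, then (8) gives
$$1-\mathbb E\Psi\le\sum_l9^{l-1}g_l(M)\le3(mx)^{-3}.$$
For $0<x<4/m$, the bound $64(mx)^{-3}$ is trivial.

Next, $v_J>0$ implies $\sum_lu_l\ge1/4$. Otherwise we would have
$$W_J\ge9^{J-1}\Big(1-\frac83\sum_lu_l\Big)\ge K/3,$$
and so $u_J\ge1/3$, a contradiction. If $M\ge\tau+4/m$, then $v_J>0$ with probability at least $1/2$, whence $\mathbb E\Psi\le(1+e^{-1/4})/2<0.9$. Thus $A_{m,\tau}=(\mathbb E\Psi)^{20}$ satisfies both inequalities.

*Type.* As a polynomial in $v_1,\dots,v_J$, $\Psi$ has degree at most $3^{J-l}$ in $v_l$. By induction, the absolute values of the coefficients of $W_l$ sum to at most $7^{3^{l-1}-1}$. Those of $\Psi$ therefore sum to at most $7^{3^J}$. Expanding the averages $v_l$ does not increase this sum.

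Each resulting monomial contains at most $3^{J-l}$ indicators of level $l$. The indicators of one coordinate are nested. So the expectation of the monomial is $\prod_zg_{l(z)}(p_z)$, over the coordinates that occur, where $l(z)$ is the highest level at which $z$ occurs. Its squared degrees sum to at most
$$\sum_l3^{J-l}(20lm)^2\le C\sqrt K\,m^2,$$
and each degree is at most $20Jm$. Taking the twentieth power changes only the constants. ∎

*Proof of Theorem 3.* It suffices to treat WR. If $L=\log N$ is bounded, so is $K$, and the plug-in estimator suffices. If no power of two $m\ge1$ meets the condition in Algorithm 1, the claimed error is of constant order and there is nothing to prove. Otherwise run the algorithm. Since $w\le1$, we have $j_*\le\log_2m$, so each $m/2^j$ is an integer. Fix a class, and let $M$ be its largest mean.

*Size of the estimator.* We have $wm\le CL$, so $j_*\le C\log L$. By Lemma 7, $G_\tau$ has type
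$$\big(C\sqrt K\log L,\ CK^{1/4}m,\ Cm\log K\big).$$
Choose the constant in the definition of $m$ small enough that Lemma 6 applies with $\lfloor s/2\rfloor$ observations and that $C\sqrt K\,m^2/s\le L/16$. Since $\sqrt K\le L^{1/(1+2\eta)}$, for large $L$ we obtain
$$|\hat G_\tau|\le\exp\big(C\sqrt K\log L+C\sqrt K\,m^2/s\big)\le e^{L/8}.$$

*Bias.* The point of $[\tau_-,\tau_+]$ nearest to $M$ is
$$\bar M=\tau_+-\int_{\tau_-}^{\tau_+}\mathbf 1\{M\le\tau\}\,d\tau.$$
Given the first half of the data, the mean of $\hat M_k$ differs from $\bar M$ by at most $\int_{\tau_-}^{\tau_+}|G_\tau-\mathbf 1\{M\le\tau\}|\,d\tau$. By Lemma 7, the thresholds $\tau\ge M$ contribute at most
$$C\sum_{j\ge0}\frac{8^j}{m^3}\int_0^\infty\Big(x+\frac{4^j}m\Big)^{-3}dx\le\frac Cm.$$
If $M-\tau\ge5\cdot4^j/m$ and $j\le j_*$, the first $j+1$ factors of $G_\tau$ are each at most $1/8$. Hence the thresholds $\tau<M$ contribute at most
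$$\frac5m+\sum_{j\ge0}\frac{20\cdot4^j}m\,8^{-j-1}+2w\,8^{-j_*}\le\frac Cm.$$

Hoeffding's inequality gives $\Pr(|\tilde M-M|>x)\le2Ke^{-sx^2}$. Since $L\ge\log K$,
$$\mathbb E|\bar M-M|=\mathbb E\big(|\tilde M-M|-w\big)_+\le Ce^{-L}/\sqrt s.$$
So the bias in each class is at most $C/m+Ce^{-L}/\sqrt s$.

*Variance.* We have $|\hat M_k-\tilde M|\le3we^{L/8}$ and $\mathbb E(\tilde M-M)^2\le C(\log K)/s$. Thus $\operatorname{Var}\hat M_k\le CLe^{L/4}/s$. The $N=e^L$ classes are independent, so their average has standard deviation at most $C\sqrt{L/s}\,e^{-3L/8}\le C/\sqrt{sL}$.

Adding the bias and the standard deviation, the expected absolute error is at most
$$\frac Cm+\frac C{\sqrt{sL}}\le C\Big(\frac{K^{1/4}}{\sqrt{s\log N}}+\frac{\log K}s\Big).\qquad∎$$
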